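# Offline Multi-Objective Linear Bandits: Near-Minimax Trade-offs Between Objectives and Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline multi-objective bandits ask for a policy that serves every preference over $m$ objectives, using $n$ logged interactions with $K$ actions. Cheng, Lai, Yao, and Xue bound the Tchebycheff sub-optimality by a quantity that grows with both $m$ and $\log K$. We determine how far such a bound can be improved in the linear reward model behind their analysis. The logs are i.i.d., and the behavior policy is unknown and has coverage coefficient $\kappa\ge2$. Let $d$ be the effective dimension and $s=\kappa d/n$. Up to factors polylogarithmic in $m$ and $n$, with no hidden dependence on $K$, the minimax sub-optimality is

$$\frac1m\min\Big\{1,\ \sqrt s+\min\big\{s\sqrt m,\ \sqrt{s\log K},\ \sqrt{sd}\big\}\Big\}.$$

The factor $1/m$ is the scale of a preference weight. On that scale, either the polynomial dependence on $m$ or the dependence on $\log K$ can be removed, but not both. When $d$ and $\log K$ exceed $\sqrt m$, learning requires about $\kappa d\sqrt m$ samples, whereas one objective requires about $\kappa d$. The matching upper bound comes from a computationally inefficient algorithm that learns its pessimism penalty from the logged actions.

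## 1 Introduction

Many decisions learned from logs involve both several objectives and a very large action set. A recommender chooses among exponentially many slates, and its choice is judged by many criteria. With one linear objective, the size of the action set is harmless: pessimism at the level of policies gives guarantees free of $K$ (Xie et al. 2021; Zanette, Wainwright, and Brunskill 2021; Li, Ma, and Srebro 2022).

Cheng, Lai, Yao, and Xue (hereafter CLYX) formulated the multi-objective problem. Their metric applies Tchebycheff scalarization in each context and then averages over contexts and preferences. Their Theorem 2 states a bound of order $m\kappa\sqrt{\tilde d\log(nK)/n}$ for the algorithm OffMOB, where $\tilde d$ is the effective dimension of a neural tangent kernel (NTK). They give no lower bound. Because the scalarization is taken context by context, a different objective can be decisive in each context, and the policy-level arguments no longer apply.

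This leads to two questions. (i) **Necessity:** *Can the factors $m$ and $\log K$ both be removed?* (ii) **Attainability:** *What is the best joint dependence on objectives, actions, dimension and coverage?*

We answer both, up to logarithms in $m$ and $n$, for linear rewards and a fixed, unknown behavior policy with $\kappa\ge2$. Our contributions are:

- We prove a minimax lower bound containing a new term $\kappa d\sqrt m/n$ in the normalized risk, which takes effect when $d$ and $\log K$ are large. It arises even when each context has only two Pareto-optimal actions.
- We give an algorithm that matches the bound in every regime. It needs $\kappa$ and $d$, but not the ideal point, the context distribution or the behavior policy.
- We identify exactly which powers of $m$ and $\log K$ can appear in a guarantee of the form given by CLYX.
- We show that OffMOB's pointwise rule, applied to ridge estimates, can miss the optimal rate by a factor of about $\sqrt{\min\{d,\log K\}}$, however its pessimism is tuned.

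## 2 Problem Setting

This section fixes the data model, the performance metric and the reward class.

### 2.1 Logged Data

The dataset $\mathcal D_n=\{(x_t,a_t,r_t)\}_{t=1}^n$, $n\ge2$, consists of i.i.d. triples with $x_t\sim\rho$, $a_t\sim\mu(\cdot|x_t)$ on $[K]$, and

$$r_{t,i}=h_i(x_t,a_t)+\xi_{t,i},\qquad i\in[m].$$

Given $(x_t,a_t)$, each $\xi_{t,i}$ is centered and 1-sub-Gaussian. The learner knows neither $\rho$ nor $\mu$.

A *list* is a nonempty set $S\subseteq[K]$. Let $\Pi(S)$ be either all distributions on $S$ or only the point masses. **All results hold under either convention.** A policy maps a context and a preference $\lambda\in\Delta^{m-1}$ to $\Pi([K])$. It may depend on the data and on a random seed. We write $h_i(x,\pi)=\sum_a\pi(a)h_i(x,a)$ and drop $x$ when it is fixed.

### 2.2 Tchebycheff Sub-optimality

Let $z_i^*(x)=\max_ah_i(x,a)$ be the ideal point, and let

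$$l^\pi(x|\lambda)=\max_{i\in[m]}\lambda_i\big(z_i^*(x)-h_i(x,\pi)\big).$$

**Definition 1 (Sub-optimality; CLYX).** For $x\sim\rho$ and $\lambda$ uniform on the simplex,

$$\mathrm{SubOpt}(\hat\pi)=\mathbb E_{x,\lambda}\Big[l^{\hat\pi(x,\lambda)}(x|\lambda)-\min_{\pi\in\Pi([K])}l^\pi(x|\lambda)\Big].$$

Write $H=\sum_{j\le m}1/j$. Then $\mathbb E\lambda_i=1/m$ and $\mathbb E\|\lambda\|_\infty=H/m$. With rewards in $[-1,1]$, every policy therefore has $\mathrm{SubOpt}\le2H/m$. To compare different values of $m$, we use the *normalized* quantity $m\cdot\mathrm{SubOpt}$.

### 2.3 Linear Reward Model

We assume

$$h_i(x,a)=\langle\phi(x,a),\theta_i\rangle\in[-1,1],\qquad\|\theta_i\|_2\le1,$$

for a known map $\phi$ into $\mathbb R^p$. There is no bound on $\|\phi\|_2$, so any known bound on $\theta_i$ can be absorbed into the features.

This is the linearized model in Eq. (6) of CLYX, where $\phi$ is the network gradient at initialization. We take the model as given, with arbitrary features. We do not analyze network training or impose the NTK conditions that justify the linearization.

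## 3 Learning Algorithm

The algorithm estimates the rewards on half of the data. It then selects, for each context, a list of actions whose estimates it is willing to trust. The second half of the data determines a cost for each list. Throughout, put

$$s=\frac{\kappa d}{n},\quad n_0=\lfloor n/2\rfloor,\quad L=\log(4mn^2),\quad\alpha=1+\sqrt{2L},\quad\beta=\sqrt d+\alpha,$$

where $d$ and $\kappa$ are the parameters of Assumptions 1 and 2 below.

### 3.1 Reward Estimation

With $\phi_t=\phi(x_t,a_t)$, set

$$\Lambda=I+\sum_{t\le n_0}\phi_t\phi_t^\top,\qquad\hat\theta_i=\Lambda^{-1}\sum_{t\le n_0}\phi_tr_{t,i}.$$

Let $\hat h_i$ be $\langle\phi,\hat\theta_i\rangle$ clipped to $[-1,1]$. Define $\psi=\Lambda^{-1/2}\phi$ and the *width* $w=\|\psi\|_2$. For $V=(v_1,\dots,v_m)\in(\mathbb R^p)^m$, let

$$R_V(x,a)=\max_i\frac{|\langle\psi(x,a),v_i\rangle|}{w(x,a)},$$

with $0/0=0$. The true estimation error corresponds to the unknown $V^*$ given by $v_i^*=\Lambda^{1/2}(\hat\theta_i-\theta_i)$:

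$$\|\hat h(x,a)-h(x,a)\|_\infty\le\min\{2,\ R_{V^*}(x,a)\,w(x,a)\}.\tag{1}$$

### 3.2 Pessimism Learned from Logged Actions

The usual pointwise cost of a list is

$$c^{\rm pt}(x,S)=\max_{a\in S}\min\{2,\beta'w(x,a)\},\qquad\beta'=\min\Big\{\beta,\ 1+\sqrt{2(L+\log K)}\Big\}.\tag{2}$$

This cost is wasteful for large $K$, since a fresh logged action satisfies $R_{V^*}\le\alpha$ with high probability. We exploit this with a critic. It searches for error patterns $V$ that are large on the learner's lists and small on logged actions.

For each level $\gamma\in\Gamma=\{2^j\alpha:j\ge1,\ 2^j\alpha\le\beta\}$, define the test

$$T_V^\gamma(x,S)=\max_{a\in S}\ \frac{\sqrt m\,w(x,a)}{\gamma}\ \mathbf 1\big\{\sqrt m\,w(x,a)\le\gamma\le R_V(x,a)\big\}\in[0,1].$$

We identify an action with its singleton list. The critic maintains a distribution $q_t^\gamma$ over $V$ at each level. The learned cost is $c_t=b+\mathrm{pen}_t$, where

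$$b(x,S)=\max_{a\in S}\min\big\{2,\ 2\alpha w(x,a)+2\sqrt m\,w(x,a)^2\big\},$$

$$\mathrm{pen}_t(x,S)=\sum_{\gamma\in\Gamma}\frac{8\gamma^2}{\sqrt m}\,\mathbb E_{V\sim q_t^\gamma}T_V^\gamma(x,S).$$

### 3.3 One List for the Whole Pareto Front

For $f\in\{h,\hat h\}$, the extent to which $S'$ reaches beyond $S$ is

$$D_f(S',S)=\max_{\pi'\in\Pi(S')}\ \min_{\pi\in\Pi(S)}\ \max_i\big(f_i(\pi')-f_i(\pi)\big)_+.$$

Given a cost $c$, let $\nu(x;c)$ be a distribution over lists such that

$$\mathbb E_{S\sim\nu}\big[D_{\hat h}(S',S)-D_{\hat h}(S,S')+4c(S)-4c(S')\big]\le0\quad\text{for every list }S'.\tag{3}$$

The payoff is antisymmetric, so this finite zero-sum game has value zero and $\nu$ exists. We take the solution of least Euclidean norm.

Given a list $S$, put $\hat z_i=\max_{a\in S}\hat h_i(a)$ and answer the preference $\lambda$ with

$$\hat\pi(x,\lambda)\in\arg\min_{\pi\in\Pi(S)}\ \max_i\lambda_i\big(\hat z_i-\hat h_i(\pi)\big).\tag{4}$$

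**Algorithm 1: Pessimistic List Selection**

**Require:** $\mathcal D_n$, $\kappa$, $d$.

1. Compute $\Lambda$ and $\hat h$ from the first $n_0$ samples.
2. If $ms>\min\{d,\log K\}$, set $\hat c=c^{\rm pt}$ and go to Output.
3. Set $q_{n_0+1}^\gamma=\mathcal N\big(0,\frac{\gamma^2}{8L}I\big)$ for each $\gamma\in\Gamma$.
4. For $t=n_0+1,\dots,n$, draw $S_t\sim\nu(x_t;c_t)$ and update each level by
$$q_{t+1}^\gamma(dV)\propto\exp\Big(\tfrac1{4\kappa}T_V^\gamma(x_t,S_t)-T_V^\gamma(x_t,a_t)\Big)\,q_t^\gamma(dV).$$
5. Set $\hat c=c_\tau$, with $\tau$ uniform on $\{n_0+1,\dots,n\}$.

**Output:** At context $x$, draw $S\sim\nu(x;\hat c)$ using the seed, and apply (4).

## 4 Generalization Analysis

This section states the assumptions and the main results. The proofs are in the appendices.

**Assumption 1 (Effective Dimension).** For an integer $d\ge1$, the matrix $G=\sum_{t\le n}\phi_t\phi_t^\top$ satisfies $\operatorname{tr}\big(G(G+I)^{-1}\big)\le d$ almost surely.

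This holds whenever $p\le d$, or whenever $\log\det(I+G)\le d$. It involves only the $n$ logged features, whereas the effective dimension of CLYX involves all $nK$ context-action pairs.

**Assumption 2 (Coverage).** For $\rho$-almost every $x$ and every $\lambda\in\Delta^{m-1}$, some minimizer $\pi^*_\lambda$ of $l^\pi(x|\lambda)$ satisfies $\pi^*_\lambda(a)\le\kappa\mu(a|x)$ for all $a$.

This is the MO-eSPC condition of CLYX for a fixed behavior policy. They also allow adaptive logging. Our lower bound extends to that larger class automatically, but our upper bound is proved only for fixed $\mu$.

**Definition 2 (Minimax Risk and Rate).** Let

$$\mathcal M=m\cdot\inf_{\text{learners}}\ \sup\ \mathbb E\,\mathrm{SubOpt}(\hat\pi),$$

where the supremum is over the instances of Section 2 that satisfy Assumptions 1 and 2. Let

$$\zeta=\min\{ms,\ \log K,\ d\},\qquad\varepsilon_n=\min\big\{1,\ \sqrt s+\sqrt{s\zeta}\big\}.$$

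**Theorem 1 (Lower Bound).** *There is a universal $c>0$ such that, for all $m\ge1$, $n\ge2$, $d\ge2$, $K\ge3$ and $\kappa\ge2$,*

$$\mathcal M\ge c\,H^{-3/2}\,\varepsilon_n.$$

*The bound holds with $p\le d$ and independent standard Gaussian noise, even if the learner knows $\rho$.*

**Theorem 2 (Upper Bound).** *There is a universal $C$ such that, in the i.i.d. linear model of Section 2 and under Assumptions 1 and 2, Algorithm 1 satisfies*

$$m\cdot\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le C\,H\,L^2\,\varepsilon_n.$$

Neither $H$ nor $L$ depends on $K$. When $\min\{d,\log K\}\ge\sqrt m$, the rate has three phases.

| Sample size | Order of $\varepsilon_n$ |
|---|---|
| $n\le\kappa d\sqrt m$ | $1$ |
| $\kappa d\sqrt m\le n\le\kappa dm$ | $\kappa d\sqrt m/n$ |
| $n\ge\kappa dm$ | $\sqrt{\kappa d/n}$ |

For $m=1$, the rate is of order $\min\{1,\sqrt{\kappa d/n}\}$ for every $K$. Many objectives therefore delay learning by a factor $\sqrt m$. The rate then falls as $1/n$ until it rejoins the single-objective curve.

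The theorems also settle which guarantees of the form given by CLYX are possible.

**Corollary 1 (Admissible Exponents).** *Fix $a,b\ge0$. The bound*

$$\mathcal M\le m^a(\log K)^b\sqrt{\kappa d/n}\cdot\mathrm{polylog}(m,n,d)$$

*holds throughout the range of Theorem 1 if and only if $4a+2b\ge1$.*

In this normalization, the bound of CLYX has the form $(a,b)=(2,\frac12)$, with a further factor $\sqrt\kappa$. The best exponents form the segment from $(0,\frac12)$ to $(\frac14,0)$.

Finally, the rate of Theorem 2 cannot be reached by retuning pointwise pessimism. Consider the OffMOB rule

$$\arg\min_a\ \max_i\lambda_i\big(z_i^*-\langle\phi(x,a),\hat\theta_i\rangle+\beta_0w(x,a)\big),\tag{5}$$

with the true ideal point and with the ridge quantities of Section 3.1 computed from all $n$ samples.

**Proposition 1 (Limit of Pointwise Pessimism).** *There are universal $c,C_1>0$ with the following property. Let $\kappa\ge2$ and $\ell=\min\{d-1,\lfloor\log_2(K-2)\rfloor\}$. If $\ell\ge C_1$ and $1/s\ge C_1(\ell+\log d)$, then on some instance satisfying Assumptions 1 and 2, rule (5) has $m\cdot\mathbb E\,\mathrm{SubOpt}\ge c\sqrt{s\ell}$ for every $\beta_0\ge0$.*

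If also $n\ge\kappa dm$, this exceeds $\varepsilon_n$ by a factor of order $\sqrt\ell$.

## 5 Hard Instances

This section describes the construction behind the new term in Theorem 1. Write $N=n/\kappa$ and $\eta=1/(16H)$.

### 5.1 Construction

**Parameters.** Take positive integers $A,\ell,B$ with

$$16\le A\le K-1,\qquad\ell\eta^2\ge6\log(mA),\qquad B\ell+1\le d,\qquad mB\ge8N.\tag{6}$$

**Codebooks.** Choose unit vectors $g_{i,a}\in\mathbb R^\ell$, for $i\in[m]$ and $a\in[A]$, such that

$$|\langle g_{i,a},g_{j,a'}\rangle|\le\eta\ \text{ for }(i,a)\ne(j,a'),\qquad\sum_{i\ne j}M_{ij}\le\frac{2m^2}{\ell},\tag{7}$$

where $M_{ij}=A^{-2}\sum_{a,a'}\langle g_{i,a},g_{j,a'}\rangle^2$. Appendix A shows that they exist.

**Contexts and actions.** The feature space has one coordinate $e_0$ and $B$ blocks of length $\ell$. Write $g^{(k)}$ for the vector $g$ placed in block $k$. The context $(i,k)$ is uniform on $[m]\times[B]$. It offers:

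- a *safe* action with feature $e_0$;
- *candidates* $a\in[A]$ with features $g_{i,a}^{(k)}$;
- further actions with zero features, up to a total of $K$.

**Rewards.** For hidden indices $u_{ik}\in[A]$ and a gap $\Delta\in(0,1]$, set

$$\theta_i=2\eta\Delta\,e_0+\Delta\sum_{k\le B}g_{i,u_{ik}}^{(k)}.$$

Dividing $\theta_i$ by $\sqrt d$ and multiplying the features by $\sqrt d$ gives the normalization of Section 2.3 without changing any reward.

**Data generation.** At context $(i,k)$, the behavior policy tosses an independent coin. On heads, which has probability $1/\kappa$, it plays candidate $u_{ik}$. Otherwise it plays the safe action.

### 5.2 Why the Instances Are Hard

At context $(i,k)$, candidate $u_{ik}$ earns $\Delta$ in objective $i$. Every other candidate reward is at most $\eta\Delta$ in absolute value. The safe action earns $2\eta\Delta$ in every objective. For $m\ge2$, the Pareto-optimal actions are thus the safe action and $u_{ik}$, and the learner must find the latter.

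All $m$ objectives share the same $B$ blocks, so there are $mB$ hidden indices. By (6), most of them never appear as a logged action. The only remaining evidence about such an index is the weak trace it leaves in objective $i$ when another objective's hidden candidate is played. The behavior policy must be unknown for this argument, since it points at the hidden candidates.

## 6 Related Work

**Offline Bandits with One Objective.** Rashidinejad et al. (2021) obtained the tabular rate $\sqrt{\kappa d/n}$ for $\kappa\ge2$, with $d$ the number of contexts. Lemma 2 below is a version of that known lower bound. Jin, Yang, and Wang (2021) analyzed pointwise pessimism with linear features, and Nguyen-Tang et al. (2022) extended it to neural networks. The policy-level guarantees cited in Section 1 use the linearity of a policy's value in the parameter, which a context-wise maximum destroys. Di et al. (2026) characterize offline risk for general classes, with a scalar reward, no contexts and a known behavior policy.

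**Multi-Objective Learning.** CLYX is the closest work. Alizadeh et al. (2023) study pessimistic off-policy multi-objective optimization, and Qiu et al. (2024) study Tchebycheff scalarization with online interaction. Both work with expected returns, so the averaging precedes the scalarization. Wang (2026) shows that all linear preferences cost only a logarithmic factor in $m$ in tabular models with a simulator. We know of no earlier lower bound for the metric of CLYX that separates it polynomially in $m$ from the single-objective problem.

**Techniques.** Hiding an action among nearly orthogonal vectors follows Du et al. (2020) and Lattimore, Szepesvári, and Weisz (2020), who studied misspecification. Our model is well specified, and the new step is to overlay one codebook per objective.

The distribution in (3) is a von Neumann winner (Dudík et al. 2015). The Gaussian perturbation argument comes from PAC-Bayes margin bounds (Langford and Shawe-Taylor 2002). Comparing the learner's choices with logged ones is related to adversarially trained critics (C.-A. Cheng et al. 2022) and to selective prediction (Goldwasser et al. 2020). Attias and Kontorovich (2024) study the complexity of maxima of $m$ linear functions, which is the source of the $\sqrt m$ in our upper bound.

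## 7 Conclusion and Discussion

For linear rewards and i.i.d. logs with $\kappa\ge2$, we determined the minimax Tchebycheff sub-optimality up to logarithms in $m$ and $n$. Many objectives alone cost only logarithmic factors, and so do many actions alone. Together they can raise the sample requirement by a factor $\sqrt m$.

Algorithm 1 solves a game over all lists, and we do not know whether an efficient method attains its rate. The optimal rates for adaptive logging and for the NTK of a specific architecture also remain open.

## References

Alizadeh, S.; Bhargava, A.; Gopalswamy, K.; Jain, L.; Kveton, B.; and Liu, G. 2023. Pessimistic Off-Policy Multi-Objective Optimization. arXiv:2310.18617.

Attias, I.; and Kontorovich, A. 2024. Fat-Shattering Dimension of k-fold Aggregations. *JMLR*.

Cheng, C.-A.; Xie, T.; Jiang, N.; and Agarwal, A. 2022. Adversarially Trained Actor Critic for Offline Reinforcement Learning. In *ICML*.

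Cheng, J.; Lai, S.; Yao, S.; and Xue, B. Offline Multi-Objective Bandits: From Logged Data to Pareto-Optimal Policies. Cited as CLYX.

Di, Q.; Zhao, Q.; Ji, K.; and Gu, Q. 2026. Decision-Entropy Modulus: Sharp Complexity Characterizations for Offline Bandits. arXiv:2612.44285.

Du, S.; Kakade, S.; Wang, R.; and Yang, L. 2020. Is a Good Representation Sufficient for Sample Efficient Reinforcement Learning? In *ICLR*.

Dudík, M.; Hofmann, K.; Schapire, R.; Slivkins, A.; and Zoghi, M. 2015. Contextual Dueling Bandits. In *COLT*.

Goldwasser, S.; Kalai, A.; Kalai, Y.; and Montasser, O. 2020. Beyond Perturbations: Learning Guarantees with Arbitrary Adversarial Test Examples. In *NeurIPS*.

Hsu, D.; Kakade, S.; and Zhang, T. 2012. A Tail Inequality for Quadratic Forms of Subgaussian Random Vectors. *Electronic Communications in Probability*, 17.

Jin, Y.; Yang, Z.; and Wang, Z. 2021. Is Pessimism Provably Efficient for Offline RL? In *ICML*.

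Langford, J.; and Shawe-Taylor, J. 2002. PAC-Bayes & Margins. In *NeurIPS*.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with Good Feature Representations in Bandits and in RL with a Generative Model. In *ICML*.

Li, G.; Ma, C.; and Srebro, N. 2022. Pessimism for Offline Linear Contextual Bandits using $\ell_p$ Confidence Sets. arXiv:2205.10671.

Nguyen-Tang, T.; Gupta, S.; Nguyen, A. T.; and Venkatesh, S. 2022. Offline Neural Contextual Bandits: Pessimism, Optimization and Generalization. In *ICLR*.

Qiu, S.; Zhang, D.; Yang, R.; Lyu, B.; and Zhang, T. 2024. Traversing Pareto Optimal Policies: Provably Efficient Multi-Objective Reinforcement Learning. arXiv:2407.17466.

Rashidinejad, P.; Zhu, B.; Ma, C.; Jiao, J.; and Russell, S. 2021. Bridging Offline Reinforcement Learning and Imitation Learning: A Tale of Pessimism. In *NeurIPS*.

Wang, Y. 2026. Near-Minimax Sample Complexity for Multi-Objective Reinforcement Learning under Generative Models. arXiv:2611.05562.

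Xie, T.; Cheng, C.-A.; Jiang, N.; Mineiro, P.; and Agarwal, A. 2021. Bellman-consistent Pessimism for Offline Reinforcement Learning. In *NeurIPS*.

Zanette, A.; Wainwright, M.; and Brunskill, E. 2021. Provable Benefits of Actor-Critic Methods for Offline Reinforcement Learning. In *NeurIPS*.

## Appendix A: Proof of Theorem 1

We use two observations.

First, suppose an action is strictly worse than another in every objective. Then no Tchebycheff minimizer uses it, because moving its mass to the better action strictly lowers the loss for every $\lambda$.

Second, a policy defines a guess at a context $x$. Draw $\lambda$ with density $m\lambda_i$ relative to the uniform law, and then draw $\hat a\sim\hat\pi(x,\lambda)$. For any action $u$,

$$\mathbb E_\lambda\big[\lambda_i\big(1-\hat\pi(u|x,\lambda)\big)\big]=\tfrac1m\,\mathbb P(\hat a\ne u).\tag{8}$$

**Lemma 1.** *Let $\kappa\ge2$, assume (6), and set $\Delta^2=\min\{1,\ B\ell\log A/(8N)\}$. Then $\mathcal M\ge\Delta/4$.*

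*Proof.* **Codebooks.** Draw the vectors independently and uniformly from $\{\pm\ell^{-1/2}\}^\ell$. By Hoeffding's inequality and (6), the first condition of (7) fails with probability at most $(mA)^2e^{-\ell\eta^2/2}\le1/16$. Since $\mathbb EM_{ij}=1/\ell$ for $i\ne j$, the second fails with probability at most $1/2$ by Markov's inequality. Fix vectors satisfying both.

**Validity.** The rewards lie in $[-1,1]$ and $p\le d$. At context $(i,k)$, the safe action strictly dominates every other action except $u_{ik}$. Both of these actions have behavior probability at least $1/\kappa$. Hence Assumption 2 holds for every minimizer.

**Information.** Let the $u_{ik}$ be independent and uniform on $[A]$. Fix $(i,k)$, and let $\hat a_{ik}$ be the guess from (8) at that context.

Let $W$ consist of all logged contexts, all coins, and all hidden indices other than $u_{ik}$. It is independent of $u_{ik}$. Let $E$ be the event that no round has both context $(i,k)$ and heads. This event is determined by $W$, and $\mathbb P(E^c)\le N/(mB)\le1/8$.

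On $E$, all logged actions are determined by $W$. The only rewards whose law depends on $u_{ik}$ are the $r_{t,i}$ from rounds with heads and a context $(j,k)$, $j\ne i$. Such a reward has variance one and mean $\Delta\langle g_{j,u_{jk}},g_{i,u_{ik}}\rangle$.

Let $I_{ik}(W)$ be the mutual information between $u_{ik}$ and the data, given the value of $W$. It is at most the average Kullback–Leibler divergence to any fixed reference law. Take the reference in which these means are zero. Each context has $N/(mB)$ expected rounds with heads, so

$$\mathbb E\big[\mathbf 1_EI_{ik}(W)\big]\le\frac{\Delta^2}{2}\cdot\frac{N}{mB}\sum_{j\ne i}M_{ij}.$$

By (7), the average of the right side over $(i,k)$ is at most $\Delta^2N/(B\ell)\le\frac18\log A$.

Fano's inequality gives $\mathbb P(\hat a_{ik}=u_{ik}\mid W)\le(I_{ik}(W)+\log2)/\log A$. Applying it on $E$ and using $A\ge16$,

$$\frac1{mB}\sum_{i,k}\mathbb P(\hat a_{ik}=u_{ik})\le\frac18+\frac18+\frac14=\frac12.$$

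**Loss.** At context $(i,k)$ we have $z_i^*=\Delta$ and $z_j^*=2\eta\Delta$ for $j\ne i$. Playing $u_{ik}$ has loss at most $3\eta\Delta\|\lambda\|_\infty$. Any $\pi$ has loss at least $\lambda_i(1-2\eta)\Delta\,(1-\pi(u_{ik}))$. By (8), the risk averaged over the hidden indices satisfies

$$m\cdot\mathbb E\,\mathrm{SubOpt}\ge\Delta\Big(\frac{1-2\eta}2-3\eta H\Big)\ge\Delta\Big(\frac7{16}-\frac3{16}\Big)=\frac\Delta4.\qquad\square$$

**Lemma 2.** *For $d\ge2$, $K\ge3$ and $\kappa\ge2$, we have $\mathcal M\ge\min\{1,\sqrt s\}/8$.*

*Proof.* Let $\Delta=\min\{1,\sqrt s\}/4$. The context $k$ is uniform on $[d-1]$. Two actions, labeled $\pm1$, have features $e_0\pm e_k$ and behavior probability $1/\kappa$ each. The other actions have zero features and receive the remaining probability.

For independent uniform signs $u_k$, take

$$\theta_1=2\Delta e_0+\Delta\sum_ku_ke_k,\qquad\theta_j=2\Delta e_0\quad(j>1),$$

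rescaled as in Section 5.1. The zero actions are strictly dominated, so Assumption 2 holds. Action $u_k$ attains the ideal point, and every other action loses at least $2\Delta$ in objective 1.

The data laws before and after flipping $u_k$ have divergence $4N\Delta^2/(d-1)\le1/2$. By Pinsker's inequality, any guess of $u_k$ errs with probability at least $1/4$. Equation (8) now gives $\mathcal M\ge\Delta/2$. $\square$

**Proof of Theorem 1.** If $\zeta<2^{20}H^3$, then $\varepsilon_n\le2^{11}H^{3/2}\min\{1,\sqrt s\}$, and Lemma 2 suffices.

Otherwise, set

$$y=2^{-18}\zeta/H^2\ge4H,\qquad A=\lfloor e^y\rfloor,\qquad\ell=\Big\lfloor\frac{\min\{d,ms\}}{32}\Big\rfloor,\qquad B=\Big\lfloor\frac{d-1}\ell\Big\rfloor.$$

These values satisfy (6):

- We have $16\le A\le e^\zeta-1\le K-1$.
- Since $\ell\ge\zeta/64$ and $\log m\le H\le y$, we have $\ell\eta^2\ge16y\ge6\log(mA)$.
- We have $B\ell+1\le d$ and $B\ge d/(4\ell)\ge8d/(ms)=8N/m$.

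Moreover, $B\ell\ge d/4$ and $\log A\ge y/2$, so $\Delta^2\ge\min\{1,sy/64\}$. As $\zeta\ge1$, this gives $\Delta\ge c'\varepsilon_n/H$ for a universal $c'>0$. Lemma 1 completes the proof. In both constructions the noise is independent standard Gaussian, and $\rho$ does not depend on the hidden parameters. $\square$

## Appendix B: Proof of Theorem 2

For a context $x$ and a list $S$, define

$$e(S)=\max_{a\in S}\|\hat h(a)-h(a)\|_\infty,\qquad F(S)=D_h([K],S)+2e(S)\le6.$$

We may assume $s\le1$, since the theorem is trivial otherwise. Assumption 2 forces $\kappa\ge1$, so $d\le n$.

### B.1 Reduction to Lists

**Lemma 3 (A Covered List).** *For almost every $x$, there is a random list $P$, whose law depends only on $x$ and the instance, such that $D_h([K],P)=0$ and $\mathbb P(a\in P)\le\kappa\mu(a|x)$ for all $a$.*

*Proof.* Write $y(\pi)=z^*-h(\pi)\ge0$ and $Y=\{y(\pi):\pi\in\Pi([K])\}$. Under the point-mass convention, let $Y_0$ be the set of coordinatewise minimal points of $Y$. Under the other convention, let $Y_0$ be the set of minimal points that are also vertices of the polytope $Y$.

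Every point of $Y$ lies above a minimal point. In the polytope case, a minimal point is a convex combination of vertices. Each vertex with positive weight is minimal, since otherwise the combination could be improved. Hence any list with an action from each set $A_y=\{a:y(a)=y\}$, $y\in Y_0$, has $D_h([K],\cdot)=0$.

Fix $y\in Y_0$ and $\delta>0$, and take $\lambda_i\propto1/(y_i+\delta)$. Let $\pi_\delta\le\kappa\mu$ be the minimizer from Assumption 2. Comparing it with an action in $A_y$ gives $y_i(\pi_\delta)\le y_i+\delta$ for all $i$.

A limit point $\pi$ as $\delta\to0$ satisfies $\pi\le\kappa\mu$ and $y(\pi)\le y$. Minimality gives $y(\pi)=y$. Because $\pi$ is a point mass or $y$ is a vertex, $\pi$ is supported on $A_y$. Thus $\mu(A_y|x)\ge1/\kappa$.

Form $P$ by drawing one action from $\mu(\cdot|x)$ conditioned on each of the disjoint sets $A_y$. $\square$

In particular, for every $f\ge0$,

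$$\mathbb E\sum_{a\in P}f(a)\le\kappa\,\mathbb E_{a\sim\mu(\cdot|x)}f(a).\tag{9}$$

The list $P$ is used only in the analysis. Given $x$, it is drawn independently of everything else.

**Lemma 4 (Plug-in Rule).** *For every $S$ and $\lambda$, the excess loss of (4) is at most $2\|\lambda\|_\infty F(S)$.*

*Proof.* Put $D=D_h([K],S)$ and $e=e(S)$. Then $z_i^*-D-e\le\hat z_i\le z_i^*+e$. Let $\hat l$ be the objective in (4). Choose $\pi\in\Pi(S)$ with $h_i(\pi)\ge h_i(\pi_\lambda^*)-D$ for all $i$. Then

$$l^{\hat\pi}\le\hat l^{\hat\pi}+\|\lambda\|_\infty(D+2e)\le\hat l^{\pi}+\|\lambda\|_\infty(D+2e)\le l^{\pi^*_\lambda}+2\|\lambda\|_\infty(D+2e).\qquad\square$$

The list does not depend on $\lambda$. It therefore suffices to prove $\mathbb EF(S)\le CL^2\varepsilon_n$ at a fresh context.

**Lemma 5 (The List Game).** *For any cost $c$, any $P$ with $D_h([K],P)=0$, and $S\sim\nu(x;c)$,*

$$\mathbb EF(S)\le4\,\mathbb E[e(S)-c(S)]+2e(P)+4c(P).$$

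*Proof.* We have $D_h(S,P)=0$ and $D_h([K],S)=D_h(P,S)$. Replacing $h$ by $\hat h$ changes $D(S,P)$ and $D(P,S)$ by at most $e(S)+e(P)$ each. Hence

$$D_h([K],S)\le D_{\hat h}(P,S)-D_{\hat h}(S,P)+2e(S)+2e(P).$$

Add $2e(S)$ and apply (3) with $S'=P$. $\square$

### B.2 Estimation

**Lemma 6.**

*(a) $\mathbb P(\max_i\|v_i^*\|_2>\beta)\le me^{-L}$.*

*(b) If $(x,a)$ is independent of the first $n_0$ samples, then $\mathbb P\big(R_{V^*}(x,a)>1+\sqrt{2z}\big)\le2me^{-z}$ for all $z>0$.*

*(c) For a fresh logged pair $(x,a)$, $\mathbb E\min\{1,w(x,a)^2\}\le4d/n$.*

*Proof.* Condition on the first $n_0$ contexts and actions. Let $\Psi$ have columns $\Lambda^{-1/2}\phi_t$, $t\le n_0$. Then $v_i^*=\Psi\xi_i-\Lambda^{-1/2}\theta_i$, and the last term has norm at most one. Also $\|\Psi\|_{\rm op}\le1$ and $\|\Psi\|_F^2\le d$, because the trace in Assumption 1 can only decrease when samples are removed.

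For (a), we use the inequality of Hsu, Kakade, and Zhang (2012). If $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$, and $\Sigma=\Psi^\top\Psi$, then

$$\mathbb P\Big(\|\Psi\xi\|_2^2>\operatorname{tr}\Sigma+2\sqrt{L\operatorname{tr}(\Sigma^2)}+2L\|\Sigma\|_{\rm op}\Big)\le e^{-L}.$$

The threshold is at most $(\sqrt d+\sqrt{2L})^2$. Take a union bound over $i$.

For (b), $\langle u,\Psi\xi_i\rangle$ is 1-sub-Gaussian for each fixed unit vector $u$. Apply this with $u=\psi/w$ and take a union bound over $i$.

For (c), use sample $n_0+1$ as the fresh pair. The Sherman–Morrison formula gives $w^2/(1+w^2)=\phi^\top(\Lambda+\phi\phi^\top)^{-1}\phi$. This is one of $n_0+1$ exchangeable terms whose sum is at most $d$. Now use $\min\{1,w^2\}\le2w^2/(1+w^2)$ and $n_0+1\ge n/2$. $\square$

Let $\bar w(P)=\max_{a\in P}\min\{1,w(a)\}$. By (9) and Lemma 6(c),

$$\mathbb E\,\bar w(P)^2\le4s,\qquad\mathbb E\,\bar w(P)\le2\sqrt s.\tag{10}$$

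By (1), $e(P)\le b(P)$ unless some action of $P$ has $R_{V^*}>\alpha$. By (9) and Lemma 6(b), this exception has probability at most $2\kappa me^{-L}\le s/2$. Hence

$$\mathbb E\,b(P)\le4\alpha\sqrt s+8\sqrt m\,s,\qquad\mathbb E\,e(P)\le\mathbb E\,b(P)+s.\tag{11}$$

### B.3 The Learned Penalty

For $t>n_0$, evaluate all quantities at $x_t$ and put

$$X_t=e(S_t)-c_t(S_t)+\kappa\,\mathrm{pen}_t(a_t).$$

**Lemma 7.** $\displaystyle\frac1{n-n_0}\,\mathbb E\sum_{t>n_0}X_t\le685\,L^2\sqrt m\,s.$

*Proof.* Let $\mathcal E$ be the event that $\max_i\|v_i^*\|_2\le\beta$ and $R_{V^*}(x_t,a_t)\le\alpha$ for all $t>n_0$. Lemma 6 gives $\mathbb P(\mathcal E^c)\le(m+2mn)e^{-L}\le1/n$. Steps 1–4 hold pathwise on $\mathcal E$.

**Step 1: the tests control the error.** We claim that every list satisfies

$$e(S)\le b(S)+\sum_{\gamma\in\Gamma}\frac{2\gamma^2}{\sqrt m}\,T^\gamma_{V^*}(S).\tag{12}$$

Take $a\in S$ and write $R=R_{V^*}(a)\le\beta$. If $R<2\alpha$ or $R<2\sqrt m\,w$, then (1) bounds the error of $a$ by $b(S)$.

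Otherwise some $\gamma\in\Gamma$ satisfies $\gamma\le R<2\gamma$, and $\sqrt m\,w\le R/2<\gamma$. The error of $a$ is then at most $2\gamma w=(2\gamma^2/\sqrt m)\,T_{V^*}^\gamma(a)$. This proves (12).

**Step 2: Gaussian perturbation.** Fix $\gamma$ and drop it from the superscripts. Let $Q=\mathcal N\big(V^*,\frac{\gamma^2}{8L}I\big)$. Write $QT$ and $q_tT$ for expectations of $T_V$ over $V$. Then

$$QT(S)\ge\tfrac12T_{V^*}(S),\qquad\sum_tQT(a_t)\le1,\qquad\mathrm{KL}(Q\,\|\,q_{n_0+1})\le\frac{4Lm\beta^2}{\gamma^2}.\tag{13}$$

For the first bound, take the action and objective attaining $T_{V^*}(S)$. By symmetry, the perturbation does not decrease $|\langle\psi,v_i\rangle|$ with probability at least $1/2$.

For the second, $R_{V^*}(x_t,a_t)\le\gamma/2$. The test can be positive only if one of $m$ Gaussians of variance $\gamma^2/(8L)$ has absolute value at least $\gamma/2$. This has probability at most $2me^{-L}\le1/n$.

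The third bound follows from the formula for the divergence between two Gaussians with equal covariance.

**Step 3: exponential weights.** For $y,y'\in[0,1]$, we have $e^{y-y'}\le1+2y-y'/2$. The logarithm of the normalizing constant in round $t$ is therefore at most

$$\frac{q_tT(S_t)}{2\kappa}-\frac{q_tT(a_t)}2.$$

These logarithms sum to $\log\mathbb E_{q_{n_0+1}}e^{Z}$, where $Z(V)=\sum_t\big[T_V(S_t)/(4\kappa)-T_V(a_t)\big]$. By the Gibbs variational inequality, this sum is at least $\mathbb E_QZ-\mathrm{KL}(Q\,\|\,q_{n_0+1})$.

Multiply by $4\kappa$ and use (13) and $\gamma\le\beta$ to get

$$\sum_t\Big[\tfrac12T_{V^*}(S_t)-2\,q_tT(S_t)+2\kappa\,q_tT(a_t)\Big]\le4\kappa\Big(1+\frac{4Lm\beta^2}{\gamma^2}\Big)\le\frac{20\kappa Lm\beta^2}{\gamma^2}.$$

**Step 4: summing over levels.** Multiply by $4\gamma^2/\sqrt m$, sum over $\Gamma$, and apply (12):

$$\sum_tX_t\le80\,|\Gamma|\,\kappa L\sqrt m\,\beta^2.$$

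If $\Gamma$ is nonempty, then $\beta\ge2\alpha$, which gives $\beta^2\le4d$. Also $|\Gamma|\le\log_2(1+\sqrt d)\le L$. Hence $\sum_tX_t\le320L^2\sqrt m\,\kappa d$ on $\mathcal E$.

**Step 5: the failure event.** We always have $\mathrm{pen}_t\le8\sum_{\gamma\in\Gamma}\gamma^2\le43d$, and so $X_t\le45\kappa d$. Since $n-n_0\ge n/2$, the expected average is at most $640L^2\sqrt m\,s+45s$. $\square$

### B.4 Completing the Proof

**Case $ms\le\min\{d,\log K\}$.** The cost $c_t$ is determined before round $t$, and $(x_t,a_t)$ is independent of the past. The output's expected value of $F$ at a fresh context is therefore the average of $\mathbb EF(S_t)$ over $t>n_0$.

Let $P_t$ be the list of Lemma 3 at $x_t$. Since $\mathrm{pen}_t(P_t)\le\sum_{a\in P_t}\mathrm{pen}_t(a)$, inequality (9) gives $\mathbb E\,\mathrm{pen}_t(P_t)\le\kappa\,\mathbb E\,\mathrm{pen}_t(a_t)$. Lemma 5 then yields

$$\mathbb EF(S_t)\le4\,\mathbb EX_t+2\,\mathbb E\,e(P_t)+4\,\mathbb E\,b(P_t).$$

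By Lemma 7 and (11), the average is $O(\sqrt{Ls}+L^2\sqrt m\,s)$. In this case $\sqrt m\,s=\sqrt{s\zeta}$.

**Case $ms>\min\{d,\log K\}$.** At a fresh context, all $K$ actions satisfy $R_{V^*}\le\beta'$ with probability at least $1-n^{-2}$. This follows from Lemma 6(a) if $\beta'=\beta$, and otherwise from Lemma 6(b) with $z=L+\log K$ and a union bound.

On that event $e\le c^{\rm pt}$ for every list. Since $\beta'\ge2$, we also have $c^{\rm pt}(P)\le\beta'\bar w(P)$. Lemma 5 and (10) give

$$\mathbb EF(S)\le12\beta'\sqrt s+12n^{-2}=O\big(\sqrt{Ls}+\sqrt{s\zeta}\big).$$

Together with $F\le6$, both cases give $\mathbb EF(S)\le CL^2\varepsilon_n$. Lemma 4 and $\mathbb E\|\lambda\|_\infty=H/m$ complete the proof. $\square$

## Appendix C: Remaining Proofs

**Proof of Corollary 1.** We have

$$\varepsilon_n/\sqrt s\le1+\min\big\{s^{-1/2},\sqrt{ms},\sqrt{\log K}\big\}\le2\min\big\{m^{1/4},\sqrt{\log K}\big\}.$$

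If $4a+2b\ge1$, the last minimum is at most $m^a(\log K)^b$, and Theorem 2 gives the bound.

Conversely, let $m$ be a large perfect square. Take $\kappa=2$, $d=m$, $n=2m^{3/2}$ and $K=\lceil e^{\sqrt m}\rceil$. Then $s=m^{-1/2}$ and $\varepsilon_n=1$. Theorem 1 forces $cH^{-3/2}\le m^{a+b/2-1/4}\,\mathrm{polylog}(m)$, so $4a+2b\ge1$. $\square$

**Proof of Proposition 1.** Let all objectives be identical, with a common standard Gaussian noise. For almost every $\lambda$, rule (5) then maximizes $\langle\phi,\hat\theta\rangle-\beta_0w$. Set $\Delta=\sqrt{s\ell}/90\le1$ and $\theta=-\Delta e_0$.

The context $k$ is uniform on $[d-1]$. Its actions have features $e_k$, $e_0$, and $e_0+\ell^{-1/2}\sum_{j\le\ell}\sigma_je_j$ for $\sigma\in\{\pm1\}^\ell$. Any remaining actions are copies of $e_0$. Action $e_k$ is optimal, and all others lose $\Delta$. The behavior policy plays $e_k$ with probability $1/\kappa$ and $e_0$ otherwise. Both assumptions hold, and $\Lambda$ is diagonal.

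For large $C_1$, Chernoff bounds give the following with probability at least $0.9$: the action $e_0$ is logged at least $n/4$ times, and every $e_j$, $j\ge1$, is logged between $1/(2s)$ and $3/s$ times. Condition on such counts. Then $w(e_k)\ge\sqrt s/2$, $w(e_0)\le\sqrt s/4$, and all widths are at most $2\sqrt s$.

The coordinates $\hat\theta^{(j)}$, $j\ge1$, are independent centered Gaussians with variances in $[s/12,2s]$. The coordinate $\hat\theta^{(0)}$ has mean at least $-\Delta$ and variance at most $s$. For each $k$, Chebyshev's inequality gives, with conditional probability at least $3/4$,

$$\hat\theta^{(k)}\le5\sqrt s,\qquad\hat\theta^{(0)}\ge-\Delta-5\sqrt s,\qquad\ell^{-1/2}\sum_{j\le\ell}|\hat\theta^{(j)}|\ge\frac{\sqrt{s\ell}}5-5\sqrt s.$$

Suppose the rule selects $e_k$ on this event. Comparing with $e_0$ gives $\beta_0\sqrt s\le4\Delta+40\sqrt s$. Comparing with the action whose signs match those of $\hat\theta$ gives

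$$\frac{\sqrt{s\ell}}5\le\Delta+15\sqrt s+2\beta_0\sqrt s\le\frac{\sqrt{s\ell}}{10}+95\sqrt s.$$

This is false for $\ell>950^2$. The rule therefore errs with probability at least $1/2$, and $m\cdot\mathbb E\,\mathrm{SubOpt}\ge H\Delta/2\ge\sqrt{s\ell}/180$. $\square$
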